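# COMPOSING RARE CONDITIONS IN DIFFUSION MODELS: SHARP PRECISION AND QUERY EXPONENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

What does it cost to combine diffusion models whose conditions almost never hold together? We study this for a known Gaussian background and arbitrary likelihoods in $[0,1]$, including hard constraints, on disjoint blocks of variables. Let $\zeta$ be a lower bound on the joint evidence and $\rho$ the largest canonical correlation. The score-matching loss that is necessary and sufficient for sampling the joint law is $\zeta^{a_*+o(1)}$, where $a_*=2\rho\sqrt{1-\rho^2}$ for $\rho\le1/\sqrt2$ and $a_*=1$ above that value. Each model need only be accurate on its own training distribution. The threshold is attained, for any number of conditions, by running the separate samplers with correlated noise, trimming, and resampling once. A second cost remains when the scores are exact. For two conditions that are not negatively correlated, the optimal randomized query complexity is $\zeta^{-\rho/2+o(1)}$. For arbitrary pairs the exponent lies between $\rho/2$ and $\rho(1+\rho)/2$, and it strictly exceeds $\rho/2$ when $\rho>(\sqrt5-1)/2$. All upper bounds are polynomial in the dimension, with no restriction on the correlation rank.

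## 1 INTRODUCTION

A main reason to compose generative models is to produce combinations that are missing from the training data. Given a background $p_0$ and conditional laws $p_A\propto fp_0$ and $p_B\propto gp_0$, one wants to sample

$$\pi=\frac{fg\,p_0}{w},\qquad w=\mathbb E_{p_0}[fg], \tag{1}$$

when the evidence $w$ is tiny. If the conditions act on independent blocks, adding exact scores works however small $w$ is (Bradley et al., 2025). For other out-of-distribution targets, composition of learned scores can fail badly, and particle corrections can make it worse. Soiffer et al. (2026) document this and conjecture that in some natural settings no inference-time method is efficient. We ask how the difficulty grows as the blocks become dependent.

Anonymous (2027) introduced a suitable model: a Gaussian background with two otherwise unstructured likelihoods on known blocks. The precision and query laws of that paper concern one score vector, fixed correlation rank, uniformly bounded errors, and likelihoods bounded away from zero. They exclude rare conditions and learned-score errors, and the query lower bound is deterministic. We keep the model, allow every noise level, and study sampling without these restrictions.

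**Why rarity?** With likelihoods bounded below, $\pi$ is within a constant factor of $p_0$, so the requested combination already occurs in the data. The out-of-distribution problem is the limit $w\to0$. There the target can be almost singular with respect to both sources, and the quantity to determine is the power of $w$ that a method must pay.

**Relation to prior work.** Feynman–Kac correctors give consistent particle methods for products of diffusion models (Skreta et al., 2025). Zhang et al. (2026) couple the noises of separate samplers in order to compose plans. Posterior sampling and quadratic steering are hard for general priors under complexity assumptions (Gupta et al., 2024; Moitra et al., 2026). The latter paper also gives efficient algorithms for linear tilts and constant-rank positive quadratic tilts. Gopalan et al. (2025) study two-party estimation of expectations to additive error, while rare conditions require relative accuracy. We know of no earlier sharp dependence on rarity and correlation for diffusion composition. Our analytic tools, forward and reverse hypercontractivity, are classical (Nelson, 1973; Borell, 1982). Other borrowed ideas are credited where they are used.

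**Contributions and scope.** Theorem 1 determines the precision exponent and attains it with a finite algorithm. Theorem 2 determines the query exponent for conditions that are not negatively correlated, and determines it to first order in $\rho$ for all pairs. The lower bounds prove an oracle version of the conjecture of Soiffer et al., even for exact scores and arbitrarily weak fixed correlation. The upper bounds show that weak correlation costs only a small power of the rarity.

## 2 A COMPOSITION PROBLEM WITH RARE CONDITIONS

Let $X=(X^1,\dots,X^K)\sim p_0=N(0,\Sigma)$ in $\mathbb R^d$. The blocks are known and whitened, so that $\Sigma$ has identity diagonal blocks. Assume

$$\|\Sigma-I\|_{\rm op}\le\rho,\qquad 0<\rho<1 .$$

For $K=2$ write $X=(U,V)$ and $R=\operatorname{Cov}(U,V)$. Then $\|\Sigma-I\|_{\rm op}=\|R\|_{\rm op}$ is the largest canonical correlation.

The likelihoods $f_i$ are unknown measurable functions with values in $[0,1]$, called $f,g$ when $K=2$. Put

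$$m_i=\mathbb Ef_i(X^i),\qquad w=\mathbb E\prod_if_i(X^i),\qquad \pi=w^{-1}\prod_if_i\cdot p_0 .$$

The algorithm knows $\Sigma$ and a number $\zeta\le w$. We assume $W:=\log(1/\zeta)\ge1$.

Throughout, $G$ is a standard Gaussian vector and $H_sf(z)=\mathbb Ef(z+\sqrt s\,G)$. An *exact query* to source $i$ returns

$$q_i(s,z)=\nabla\log H_sf_i(z),\qquad 0<s\le1 . \tag{2}$$

An *$\varepsilon$-sampler* is an algorithm whose output, on every admissible instance, is within total variation $\varepsilon$ of $\pi*N(0,\varepsilon^2I)$. The small convolution is the usual allowance for early stopping. We write poly for a polynomial in $d,W,1/\varepsilon$ that depends only on $\rho$.

**Connection to the diffusion score.** Set $\alpha^i_t=q_i(1-t,\cdot)$. The process

$$dZ_t=\alpha^i_t(Z_t)\,dt+dB_t,\qquad Z_0=0, \tag{3}$$

has law $P_i$ equal to Wiener measure reweighted by $f_i(Z_1)/m_i$. Its endpoint is block $i$ under condition $i$. The variable $Z_t/t$ is that endpoint plus independent noise of variance $\sigma^2=(1-t)/t$, and its score at $x$ is $t(\alpha_t^i(tx)-x)$. Thus (2) is the ordinary diffusion score of the block in other coordinates, with $s=1$ as the infinite-noise limit.

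Measurable learned fields $\widehat\alpha^i$ have *loss at most $\delta$* if, for every $i$,

$$\int_0^1\mathbb E_{P_i}\big|\widehat\alpha^i_t(Z_t)-\alpha^i_t(Z_t)\big|^2dt\le\delta . \tag{4}$$

This is the standard score-matching loss integrated against $d\sigma^2$. The learned fields need not be gradients, and no accuracy is assumed under $\pi$.

## 3 CORRELATION SETS THE PRECISION THAT TRAINING MUST REACH

**Theorem 1 (Optimal precision exponent).** *Define*

$$a_*(\rho)=\begin{cases}2\rho\sqrt{1-\rho^2},&\rho\le1/\sqrt2,\\ 1,&\rho\ge1/\sqrt2.\end{cases} \tag{5}$$

*(i) There is $c_\rho>0$ such that, for every $K$ and $d$, Algorithm 1 gives an $\varepsilon$-sampler whenever*

$$\delta\le c_\rho\,(\varepsilon/K)^8\,W^{-1}\,\zeta^{a_*(\rho)} .$$

*It evaluates the learned fields $\mathrm{poly}\cdot\zeta^{-2\rho/(1-\rho)}$ times.*

*(ii) Fix $a<a_*(\rho)$ and $\varepsilon<1/2$. For all sufficiently small $\zeta$, no $\varepsilon$-sampler tolerates loss $\zeta^a$. This holds for two scalar blocks with correlation $\rho$, indicator likelihoods, and access to the entire learned fields.*

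The loss threshold contains no dimension factor. Part (ii) also gives a lower bound of order $\zeta^{-a}$ on the number of single-condition training samples, for any learning method.

**Mechanism.** Conditioning on $V$ can concentrate $U$ on a set $E$ that the first source rarely visits. The extent of this effect is governed by the coverage inequality

$$\pi(U\in E)^{1+a_*}\le w^{-a_*}\,p_A(U\in E). \tag{6}$$

Write $\rho=\sin\varphi$. On a square-root logarithmic scale, the marginal and joint evidences define an angle. Forward and reverse hypercontractivity confine this angle to an interval of length $2\varphi$. Two likelihoods with the same joint evidence can therefore differ in mass by at most its power $\sin\min\{2\varphi,\pi/2\}=a_*$.

### 3.1 A TRIMMED CORRELATED-NOISE CONSTRUCTION

To benefit from (6), each model should see paths of the kind on which it was trained. We therefore leave every drift unchanged and introduce the dependence only through the noise.

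**Algorithm 1** Trimmed correlated-noise sampling

**Require:** Learned fields; a horizon $T\approx1$ and covariance $\Sigma'\approx\Sigma$ from (11); a time grid with steps $h_k$ and sample sizes $n_0,N$ from Appendix B.

1. One *run* starts at $Z_0=0$ and takes increments $\Delta Z_k\sim N(h_kb_k,h_k\Sigma')$, where $b_0=0$ and $b^i_k=\widehat\alpha^i_{t_k}(Z^i_{t_k})$ for $k\ge1$. It records
$$\widehat L_i=\exp\sum_k\big\langle b_k^i,\Delta Z_k^i-\tfrac12h_kb_k^i\big\rangle,\qquad D=\exp\sum_k\big\langle\Sigma'^{-1}b_k,\Delta Z_k-\tfrac12h_kb_k\big\rangle .$$
2. Make $n_0$ pilot runs, and let $\tau_i$ be the largest value of $\widehat L_i$ among them.
3. Make $N$ further runs, with weights $D^{-1}\prod_i\widehat L_i\mathbf 1\{\widehat L_i\le\tau_i\}$.
4. Select one of these in proportion to its weight, and return $Z_T+\varepsilon G$.

Since $N$ is much larger than $1/\delta$ at the threshold, some runs may meet large score errors. Step 2 keeps them from dominating the weights. After trimming and rescaling, $\widehat L_i$ is itself a likelihood in $[0,1]$ on a Gaussian space of paths. Inequality (6) then applies to the learned model as well as to the true one. Appendix B proves part (i), and Appendix C proves part (ii).

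## 4 EXACT SCORES STILL REQUIRE A POWER OF THE RARITY

Call two conditions *unopposed* if $w\ge m_1m_2$. For events this says $\Pr(B\mid A)\ge\Pr(B)$.

**Theorem 2 (Optimal randomized query exponent).** *Let $K=2$ and let all queries be exact.*

*(i) There is an $\varepsilon$-sampler for unopposed pairs that makes $\mathrm{poly}\cdot\zeta^{-\rho/2}$ queries. There is one for all pairs that makes $\mathrm{poly}\cdot\zeta^{-\rho(1+\rho)/2}$ queries.*

*(ii) Let $R=\rho I_r$ with $r\ge W^2$, and fix $\varepsilon$ small enough in terms of $\rho$. As $\zeta\to0$, every randomized adaptive $\varepsilon$-sampler for unopposed pairs needs $\zeta^{-\rho/2+o(1)}$ queries. If $\rho\ge(\sqrt5-1)/2$, every $\varepsilon$-sampler for all pairs needs $\zeta^{-\kappa_*+o(1)}$ queries, where*

$$\kappa_*(\rho)=\frac{1+\rho}{2\,(1+\sqrt{1-\rho})^2}. \tag{7}$$

Hence the unopposed query complexity is $\zeta^{-\rho/2+o(1)}$ throughout the range $W^2\le r\le\zeta^{-o(1)}$. Above $(\sqrt5-1)/2$ we have $\kappa_*>\rho/2$, so opposed conditions are strictly harder there. The general upper and lower exponents have ratio tending to one both as $\rho\to0$ and as $\rho\to1$.

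Table 1: Values of the exponents in Theorems 1 and 2. For comparison, rejection from one source has exponent $1/2$ already for two independent, equally rare conditions.

| $\rho$ | Precision | Queries, unopposed | Queries, all pairs |
|---|---|---|---|
| 0.1 | 0.199 | 0.05 | 0.05 to 0.055 |
| 0.2 | 0.392 | 0.10 | 0.10 to 0.12 |
| 0.5 | 0.866 | 0.25 | 0.25 to 0.375 |
| 0.95 | 1 | 0.475 | 0.651 to 0.927 |

### 4.1 SAMPLING FROM BOTH SIDES

One proposal draws $U$ from the first source and then $V$ from its exact conditional law under $\pi$. A second proposal reverses the roles. Each may miss much of the target, but the part missed by *both* is a rectangle $E_A\times E_B$. Hypercontractivity bounds the mass of rectangles, and shows that the mixture needs about

$$\sqrt{m_1m_2/w^{1+\rho}}$$

draws. For unopposed pairs this is at most $w^{-\rho/2}$. For other pairs we first tilt the sources by $e^{\theta\cdot u}$ and $e^{-\theta\cdot v}$, with $\theta$ the solution of a convex problem. This removes the opposition to first order in $\rho$. Appendix D gives the proof.

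### 4.2 HIDING THE ONLY SHARED MODE

For the lower bound, each likelihood selects some of $n\approx\zeta^{-\rho/2}$ nearly orthogonal caps. The two selections share one cap, and correlation makes that cap carry almost all of $\pi$. A sampler therefore solves set disjointness. Exact real-valued answers could in principle contain unlimited information. We prevent this with a tiny Gaussian perturbation of the *likelihoods*, leaving the oracle exact. The proof, in Appendix E, applies to any interface whose answers are determined by $\zeta^{-o(1)}$ linear functionals of $f$ or $g$. Likelihood values, score Jacobians and anisotropic noise thus do not lower the exponent.

## 5 DISCUSSION

Rare composition has a statistical cost and a computational cost. For weak correlation their exponents are about $2\rho$ and $\rho/2$. The two optima are attained by different algorithms: the sampler of Theorem 2 queries the sources far from their training distributions, and the run count of Algorithm 1 is not claimed to be optimal. The exact query exponent for opposed conditions remains open. The upper bounds also rely on a known Gaussian background and on fields that depend only on their own block. The lower bounds automatically extend to any larger class of backgrounds.

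## AI USE AND REPRODUCIBILITY STATEMENT

This paper, including its proofs, was written by an AI system. Appendices A–E contain the complete arguments, which have not been formally verified. No experiments were run.

## A INEQUALITIES, EARLY STOPPING, AND RESAMPLING

In the upper bounds we take $\varepsilon$ small and prove total variation error $O(\varepsilon)$ with an absolute constant. This suffices: one runs the algorithm with $\varepsilon/C$ and adds more output noise.

### A.1 HYPERCONTRACTIVITY

We use Theorem 1 of Chen, Dafnis and Paouris (2015), which contains the inequalities of Nelson and Borell. Let $p_i>0$, $\mathsf P=\operatorname{diag}(p_iI)$ and $f_i\ge0$. Then $\mathbb E\prod_if_i(X^i)\le\prod_i(\mathbb Ef_i^{p_i})^{1/p_i}$ if $\Sigma\preceq\mathsf P$, and the reverse inequality holds if $\Sigma\succeq\mathsf P$. The first case forces $p_i\ge1$ and the second $p_i\le1$. For likelihoods in $[0,1]$ it follows that

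$$w\le\prod_im_i^{1/p_i}\ \text{ if }\Sigma\preceq\mathsf P,\qquad w\ge\prod_im_i^{1/p_i}\ \text{ if }\Sigma\succeq\mathsf P. \tag{8}$$

For two blocks the respective hypothesis holds when $(p_1-1)(p_2-1)=\rho^2$ and both exponents are above, or both below, one. For any number of blocks, $\prod_im_i\le w^{1-\rho}$.

### A.2 REGULARITY

Suppose a law has density at most $e^a$ with respect to the standard Gaussian $\gamma$ on $\mathbb R^d$. The entropy variational inequality, applied to linear functions, to $\langle e,y\rangle^2/4$ for unit $e$, and to $|y|^2/4$, gives

$$|\mathbb EY|\le\sqrt{2a},\qquad \mathbb E\langle e,Y\rangle^2\le4a+2,\qquad \mathbb E|Y|^2\le4a+2d . \tag{9}$$

The derivative estimates below follow Appendix I of Anonymous (2027).

**Lemma 3.** *Let $0\le f\le1$, $\mathbb E_\gamma f\ge\zeta$ and $0<s\le1$. Put $r_0=\sqrt d+\sqrt{2\log(2/\zeta)}$ and $\Lambda=(|z|+r_0)/s$. Then*

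$$\log\frac1{H_sf(z)}\le s\Lambda^2,\qquad |q(s,z)|\le\sqrt2\,\Lambda,\qquad \|\nabla q(s,z)\|_{\rm op}\le5\Lambda^2. \tag{10}$$

*Proof.* By Gaussian concentration, $f\gamma$ has mass at least $\zeta/2\ge e^{-r_0^2/2}$ in the ball of radius $r_0$. On this ball the density of $N(z,sI)$ relative to $\gamma$ is at least $e^{-(|z|+r_0)^2/(2s)}$. This gives the first bound. Let $Y$ have density $f(z+\sqrt s\,y)/H_sf(z)$ relative to $\gamma$. Differentiating the Gaussian kernel gives $q=\mathbb EY/\sqrt s$ and $\nabla q=(\operatorname{Cov}Y-I)/s$. Now apply (9). □

### A.3 EARLY STOPPING

Set

$$s_0=\frac{(1-\rho)\varepsilon^4}{4W+2d},\qquad T=1-s_0,\qquad \Sigma'=I+\frac{\Sigma-I}{T},\qquad \rho'=\frac\rho T . \tag{11}$$

Then $\rho'$ is bounded away from one in terms of $\rho$, and $(\rho'-\rho)\log(1/(\varepsilon\zeta))=O(1)$. Replacing $\rho$ by $\rho'$ in our upper-bound exponents therefore costs only a constant factor.

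**Lemma 4.** *Let $Y$ have law $N(0,T\Sigma')$ reweighted by $\prod_iH_{s_0}f_i(Y^i)/w$. Then $Y+\varepsilon G$ is within total variation $\varepsilon$ of $\pi*N(0,\varepsilon^2I)$.*

*Proof.* Since $T\Sigma'+s_0I=\Sigma$, we can write the background as $X=Y+\sqrt{s_0}\,G'$. Reweight the pair by $\prod_if_i(X^i)/w\le e^W$. Now $X\sim\pi$ and $Y$ has the stated law. By (9), $\mathbb E|X-Y|^2\le s_0(4W+2d)\le\varepsilon^4$. Finally, $N(x,\varepsilon^2I)$ and $N(y,\varepsilon^2I)$ differ by at most $|x-y|/\varepsilon$ in total variation. □

### A.4 RESAMPLING

**Lemma 5.** *Let $\ell=d\Pi/dQ$. Draw $N$ independent points from $Q$ and select one in proportion to $\ell$. For every $x>0$, the result is within total variation $\Pi(\ell>x)+x/N$ of $\Pi$.*

*Proof.* Let $S$ be the sum of the other $N-1$ weights, so $\mathbb ES=N-1$. By Jensen's inequality, the output has $Q$-density at least $N\ell\,\mathbb E(\ell+S)^{-1}\ge N\ell/(\ell+N-1)$. The error is thus at most $\mathbb E_\Pi[(\ell-1)_+/(\ell-1+N)]$. Split this expectation at $\ell=x$. □

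## B THE LEARNED-SCORE CONSTRUCTION

### B.1 THE COVERAGE INEQUALITY

**Lemma 6.** *Let $U,V$ be jointly Gaussian with largest canonical correlation at most $\rho$. If $0\le f,g\le1$ and $w>0$, then (6) holds for every measurable $E$.*

*Proof.* Let $\eta=\pi(U\in E)>0$. The likelihoods $f_1=f\mathbf 1_E$ and $f_2=\eta f$ have the same joint evidence $\eta w$ with $g$. Write it as $e^{-b^2/2}$. The case $b=0$ is trivial. A marginal evidence is at least the joint evidence, so we may write

$$\mathbb Ef_j=e^{-x_j^2/2},\quad \mathbb Eg=e^{-y^2/2},\qquad x_j=b\sin\chi_j,\quad y=b\cos\psi,$$

with $\chi_j,\psi\in[0,\pi/2]$. Let $\rho=\sin\varphi$. We claim that $|\chi_j-\psi|\le\varphi$.

Drop the index $j$. If $x$ or $y$ vanishes, the corresponding likelihood is one almost everywhere, and $\chi=\psi$. Otherwise use the usual small-set choice of exponents (compare Mossel et al., 2006):

$$p_1=\frac{(1-\rho^2)x}{x\pm\rho y},\qquad p_2=\frac{(1-\rho^2)y}{y\pm\rho x}.$$

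They satisfy $(p_1-1)(p_2-1)=\rho^2$ and

$$\frac{x^2}{p_1}+\frac{y^2}{p_2}=y^2+\frac{(x\pm\rho y)^2}{1-\rho^2}.$$

With the plus sign both exponents lie in $(0,1)$. The reverse inequality in (8) gives $x+\rho y\ge b\sin\psi\cos\varphi$. This says $\sin\chi\ge\sin(\psi-\varphi)$, so $\chi\ge\psi-\varphi$.

Suppose $\chi>\psi+\varphi$. Then $x>\rho b\ge\rho y$ and $y>\rho b\ge\rho x$, so with the minus sign both exponents exceed one. The forward inequality gives $x-\rho y\le b\sin\psi\cos\varphi$. This says $\sin\chi\le\sin(\psi+\varphi)$, a contradiction. The claim follows.

Therefore $|\chi_1-\chi_2|\le\min\{2\varphi,\pi/2\}$, and

$$\log\frac{\eta}{p_A(U\in E)}=\log\frac{\mathbb Ef_2}{\mathbb Ef_1}=\frac{b^2}2\sin(\chi_1+\chi_2)\sin(\chi_1-\chi_2)\le a_*\log\frac1{\eta w}.$$

This is (6). □

We will apply the lemma to one block against all the others. Under $\Sigma'$ their canonical correlation is at most $\rho'$, by Wielandt's inequality. Explicitly, take linear forms $u,v$ on disjoint coordinates, with unit variances and covariance $c$. Since $|u+v|=|u-v|$, the spectral bounds on $\Sigma'$ give $(2+2c)/(2-2c)\le(1+\rho')/(1-\rho')$. Hence $c\le\rho'$.

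### B.2 LEARNED LIKELIHOOD RATIOS

Put $a'=a_*(\rho')$ and

$$\beta=\frac\varepsilon K,\qquad n_0=\lceil\beta^{-3}\zeta^{-a'}\rceil,\qquad \eta=\frac\beta{n_0},\qquad v=\frac{\beta^2}{8\log(2/\eta)} .$$

Since $\log(2/\eta)=O(W/\beta)$, the hypothesis of Theorem 1(i) implies $\delta\le\beta\eta v$ when $c_\rho$ is small.

Let $h=T/J$. Take $t_0=0$, draw $t_1$ uniformly from $(0,h)$, set $t_k=t_1+(k-1)h$ for $1\le k\le J$, and set $t_{J+1}=T$. Write $h_k=t_{k+1}-t_k$. For each $i$, the grid loss

$$\sum_{k=1}^Jh\,\mathbb E_{P_i}\big|\widehat\alpha^i_{t_k}(Z_{t_k})-\alpha^i_{t_k}(Z_{t_k})\big|^2$$

has mean at most $\delta$ over $t_1$. Except with probability $\varepsilon$, all $K$ grid losses are at most $\eta v$. Fix such a grid.

Let $P$ be the law of independent increments $N(0,h_k\Sigma')$, and let $Q$ be the law of one run. Then $dQ/dP=D$. Each block is driven by its own drift and by marginally standard noise. Its marginal under $Q$ therefore has density $\widehat L_i$ relative to its marginal under $P$. The true source $P_i$, restricted to the grid, has density

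$$L_i=F_i/m_i,\qquad F_i=H_{s_0}f_i(Z^i_T)\in(0,1].$$

**Lemma 7.** *For a sufficiently large $J=\mathrm{poly}$, the event $\mathcal G_i=\{|\log(\widehat L_i/L_i)|\le\beta\}$ fails with probability at most $21\eta$ under both $P_i$ and $Q$.*

*Proof.* Drop the index $i$ and extend the paths to continuous time, with $b_t=b_k$ on $[t_k,t_{k+1})$. Both densities extend to continuous martingales under Wiener measure. With $e_t=b_t-\alpha_t(Z_t)$, Itô's formula gives, under $P_i$,

$$\log\frac{\widehat L_t}{L_t}=\int_0^te\cdot dB-\frac12\int_0^t|e|^2 . \tag{12}$$

We first bound $\int_0^T|e|^2$. Let $\bar\alpha_t$ be the true drift frozen at the grid times, set to zero on the first interval. By Markov's inequality, $\int|b-\bar\alpha|^2\le v/4$ except with probability $4\eta$.

The density of $P_i$ is at most $1/\zeta$, so except with probability $\eta$ the path stays in a ball of polynomial radius. On this ball Lemma 3 bounds $\alpha_t$ and $\nabla\alpha_t$ polynomially for $t\le T$. The heat equation gives $d\,\alpha_t(Z_t)=\nabla\alpha_t(Z_t)\,dB_t$. Stop at the exit from the ball, and apply the exponential martingale inequality to each coordinate on each grid interval. Outside a further event of probability $\eta$,

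$$\int_0^T|\alpha_t(Z_t)-\bar\alpha_t|^2dt\le\mathrm{poly}\cdot\frac{\log(2dJ/\eta)}J\le\frac v4 .$$

Thus $\int_0^T|e|^2\le v$ except with probability $6\eta$. The probability that this bound holds and the stochastic integral in (12) reaches $\pm\beta/2$ is at most $2e^{-\beta^2/(8v)}=\eta$. Also $v<\beta$. If $\sigma$ is the first time at which (12) equals $\pm\beta$, we conclude that $P_i(\sigma\le T)\le7\eta$. Optional stopping under Wiener measure gives

$$Q(\sigma\le T)=\mathbb E[\widehat L_\sigma;\sigma\le T]\le e^\beta\,\mathbb E[L_\sigma;\sigma\le T]\le21\eta .\qquad\square$$

### B.3 TRIMMING PRESERVES THE TARGET

Except with probability $21Kn_0\eta=21\varepsilon$, every pilot run lies in every $\mathcal G_i$. In that case $\tau_i\le e^\beta/m_i$.

Let $\mathcal T_i=\{\widehat L_i\le\tau_i\}$. By exchangeability, $Q(\mathcal T_i^c)$ has mean at most $1/(n_0+1)$ over the pilot runs. Except with probability $\varepsilon$, we therefore have $Q(\mathcal T_i^c)\le\beta^2\zeta^{a'}$ for all $i$.

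Fix pilot runs with both properties. For the analysis only, define

$$\widehat F_i=e^{-\beta}m_i\widehat L_i\mathbf 1_{\mathcal T_i}\in[0,1],\qquad \widehat w=\mathbb E_P\prod_i\widehat F_i,$$

$$\Pi=w^{-1}\prod_iF_i\cdot P,\qquad \widehat\Pi=\widehat w^{-1}\prod_i\widehat F_i\cdot P .$$

The event $\mathcal B_i=(\mathcal G_i\cap\mathcal T_i)^c$ depends only on block $i$. It has probability $O(\beta^2\zeta^{a'})$ under $Q$. The same holds under $P_i$, because $P_i(\mathcal G_i\setminus\mathcal T_i)\le e^\beta Q(\mathcal T_i^c)$.

Under $P$ the increments are independent over time. The path of block $i$ thus has canonical correlation at most $\rho'$ with the remaining paths. Apply Lemma 6 to $F_i$ and $\prod_{j\ne i}F_j$. As $1+a'\le2$, it gives $\Pi(\mathcal B_i)=O(\beta)$. Hence $\mathcal B=\bigcup_i\mathcal B_i$ has $\Pi(\mathcal B)=O(\varepsilon)$.

Outside $\mathcal B$,

$$e^{-2\varepsilon}\prod_iF_i\le\prod_i\widehat F_i\le\prod_iF_i . \tag{13}$$

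It follows that $\widehat w\ge w/2$. Now apply Lemma 6 to the trimmed likelihoods. Their $i$th source law is the block marginal of $Q(\cdot\mid\mathcal T_i)$, which also gives $\mathcal B_i$ probability $O(\beta^2\zeta^{a'})$. We obtain $\widehat\Pi(\mathcal B)=O(\varepsilon)$. By (13), the two laws conditioned on $\mathcal B^c$ differ by at most $2\varepsilon$. Therefore

$$\mathrm{TV}(\Pi,\widehat\Pi)=O(\varepsilon). \tag{14}$$

### B.4 THE NUMBER OF RUNS

The weights of Algorithm 1 are exactly proportional to $\ell=d\widehat\Pi/dQ$. We bound a moment of $\ell$ in the manner of Neveu's (1976) martingale proof of hypercontractivity. Set

$$\lambda=\frac{1-\rho'}{2\rho'},\qquad A=(\lambda+\tfrac12)I-\lambda\Sigma'^{-1}.$$

The eigenvalues of $A\Sigma'$ lie in $[0,1]$, so $A\Sigma'A\preceq A$. Moreover,

$$\Big(\prod_i\widehat L_i\Big)^{\lambda+1/2}D^{-\lambda}=\prod_k\exp\big\langle Ab_k,\Delta Z_k-\tfrac12h_kb_k\big\rangle .$$

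Under $P$, given the past, the $k$th factor has mean $\exp\big(\tfrac12h_kb_k^\top(A\Sigma'A-A)b_k\big)\le1$. The product thus has mean at most one.

Since $\prod_i\widehat F_i\le1$, we may lower its power from $\lambda+1$ to $\lambda+\frac12$. Using $\widehat F_i\le m_i\widehat L_i$ and $\prod_im_i\le w^{1-\rho'}$, we get

$$\mathbb E_{\widehat\Pi}\,\ell^\lambda=\frac{\mathbb E_P\big[(\prod_i\widehat F_i)^{\lambda+1}D^{-\lambda}\big]}{\widehat w^{\lambda+1}}\le\frac{(\prod_im_i)^{\lambda+1/2}}{(w/2)^{\lambda+1}}\le\frac{2^{\lambda+1}}\zeta .$$

Hence $\widehat\Pi(\ell>x)\le\varepsilon$ for $x=2\big(2/(\varepsilon\zeta)\big)^{1/\lambda}$. Take $N=\lceil x/\varepsilon\rceil$. Lemma 5, (14) and Lemma 4 give total error $O(\varepsilon)$. Because $a_*\le2\rho$, the number $KJ(n_0+N)$ of evaluations is $\mathrm{poly}\cdot\zeta^{-2\rho/(1-\rho)}$. This proves Theorem 1(i).

## C THE PRECISION LOWER BOUND

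Take scalar blocks with correlation $\rho$, and put $c=\sqrt{1-\rho^2}$. For fixed $x,y$ and $L\to\infty$, let $f_x=\mathbf 1_{[xL,xL+1]}$ and $g=\mathbf 1_{[yL,\infty)}$. Since $V\mid U\sim N(\rho U,c^2)$,

$$\mathbb Ef_x=e^{-x^2L^2/2+O(L)},\qquad \mathbb E[f_xg]=e^{-I(x)L^2+O(L)},\qquad I(x)=\frac{x^2}2+\frac{(y-\rho x)_+^2}{2c^2}.$$

Choose

$$(y,x_0,x_1)=\begin{cases}(1,\ \rho-c,\ \rho+c),&\rho\le1/\sqrt2,\\ (\sqrt2\,c,\ 0,\ \sqrt2),&\rho>1/\sqrt2.\end{cases}$$

In both cases $I(x_0)=I(x_1)=1$ and $(x_1^2-x_0^2)/2=a_*$. The function $I$ is strictly convex. After decreasing $x_1$ slightly, we have $I(x_1)<1$ and $(1-\eta)(x_1^2-x_0^2)/2>a$ for some $\eta>0$. Set $L^2=(1-\eta)W$.

Consider the two instances $(f,g)$ and $(f',g)$, where $f=f_{x_0}$ and $f'=f_{x_0}+f_{x_1}$. For small $\zeta$ both consist of indicators and have evidence at least $\zeta$. In both, supply the exact fields of $f'$ and $g$. The loss in the second instance is zero.

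For the first instance, take expectations in the identity (12), with the drift $\alpha'$ of $f'$ in place of $b$. Lemma 3 shows that the stochastic integral has mean zero for $t<1$. Since $f\le f'$,

$$\frac12\int_0^t\mathbb E|\alpha'-\alpha|^2=\mathbb E\log\frac{H_{1-t}f(Z_t)/\mathbb Ef}{H_{1-t}f'(Z_t)/\mathbb Ef'}\le\log\frac{\mathbb Ef'}{\mathbb Ef}\le\frac{\mathbb Ef_{x_1}}{\mathbb Ef_{x_0}}=o(\zeta^a).$$

Letting $t\uparrow1$ shows that the supplied fields are admissible in both instances.

The first target has $U\in[x_0L,x_0L+1]$. The second has $U\in[x_1L,x_1L+1]$ with probability $1-o(1)$, because $I(x_1)<I(x_0)$. Their total variation distance tends to one, also after adding the output noise. A sampler has the same output law in both instances, so its error is at least $1/2-o(1)$ in one of them. This proves Theorem 1(ii). The two source laws differ by $o(\zeta^a)$ in total variation, which gives the remark on training samples.

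## D THE QUERY UPPER BOUND

### D.1 REDUCTION TO EQUAL CORRELATIONS AND SMOOTH LIKELIHOODS

Pad and rotate the blocks so that $R=\operatorname{diag}(\rho_j)$. For each $j$, add a dummy coordinate to each block and give the two pairs the cross-covariance

$$\begin{pmatrix}\rho_j&\sqrt{\rho^2-\rho_j^2}\\ \sqrt{\rho^2-\rho_j^2}&-\rho_j\end{pmatrix}.$$

This is $\rho$ times an orthogonal matrix, so one more rotation gives $R=\rho I$. The scores vanish in the dummy directions, and the dimension grows by a constant factor.

By Lemma 4 it now suffices to sample the problem with correlation $\rho'$ and likelihoods $H_{s_0}f(\sqrt T\,\cdot)$ and $H_{s_0}g(\sqrt T\,\cdot)$. It has the same $m_1,m_2,w$. Its fields are $\sqrt T\,q_i(s_0+Ts,\sqrt Tz)$.

For the rest of this appendix, $f,g,\rho,\pi,q$ refer to this new problem. Its fields are available for all $s\in[0,1]$. The three quantities in (10) are bounded by $\mathrm{poly}\cdot(1+|z|)^2$, uniformly in $s$.

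### D.2 TWO OPERATIONS FROM SCORE VALUES

The next lemma uses Poisson rejection (Beskos et al., 2006). Chen et al. (2026) use related gradient-only rejection for high-accuracy diffusion sampling.

**Lemma 8.** *Fix $s\in(0,1]$, $z$ and $\eta\in(0,1/2)$. With an expected number of queries polynomial in $d,W,1/\varepsilon,|z|,\log(1/\eta)$, one can*

*(a) sample the law proportional to $f\cdot N(z,sI)$ within total variation $\eta$, with an output of polynomial norm;*

*(b) compute $\log(H_sf(z)/f(0))$ within $\varepsilon$, with probability at least $1-\eta$.*

*Proof.* Let $Z$ be Brownian motion started at $z$, reweighted by $f(Z_s)/H_sf(z)$. We simulate $Z_t$, for a given $t\le s$, in $J$ equal steps of length $h$.

The logarithm of the reweighting density is bounded above by a polynomial. Gaussian tail bounds thus give a polynomial $\Lambda$ with the following property. Except with probability $\eta$, the path stays in the ball of radius $\Lambda$ and all increments have length at most $b=\Lambda\sqrt{\log(2J)/J}$. Choose $J$ polynomially large, so that $b\le1$ and $b|q|\le1$ on the ball of radius $\Lambda+1$.

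From a point $x$, the true increment $y$ has density proportional to $H_{s'}f(x+y)$ relative to $N(0,hI)$, where $s'$ is the variance remaining after the step. Propose $y\sim N(0,hI)$ conditioned on $|y|\le b$, and put

$$\phi(\xi)=\langle y,q(s',x+\xi y)\rangle\in[-1,1].$$

Draw a Poisson(2) number of uniform points $\xi_j\in[0,1]$. Accept with probability $\prod_j(1+\phi(\xi_j))/2$, and otherwise propose again. Given $y$, the acceptance probability is

$$\exp\Big(\int_0^1\phi-1\Big)=\frac{H_{s'}f(x+y)}{e\,H_{s'}f(x)}\ge e^{-2}.$$

The accepted increment has exactly the true law conditioned on $|y|\le b$, at an expected cost of $O(1)$ queries. Abort if the path leaves the ball. The simulated law dominates the true law on the good paths, which proves (a).

For (b), Itô's formula gives

$$\log H_sf(z)=\mathbb E\log f(Z_s)-\frac12\,\mathbb E\int_0^s|q(s-t,Z_t)|^2dt .$$

With $\xi$ uniform on $[0,1]$ and $t$ uniform on $[0,s]$, the variable

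$$\langle Z_s,q(0,\xi Z_s)\rangle-\tfrac s2\,|q(s-t,Z_t)|^2$$

therefore has mean $\log(H_sf(z)/f(0))$. Its second moment is polynomial, by the same tail bounds. Its two terms can be simulated separately as above. A median of means completes the proof. □

### D.3 THE TWO-SIDED PROPOSAL

For a vector $\theta$, let $\mu\propto f\cdot N(\theta,I)$ and $\nu\propto g\cdot N(-\theta,I)$. The marginals of $\pi$ have the following densities relative to $\mu$ and $\nu$:

$$\ell_A(u)=\frac{H_1f(\theta)\,H_{1-\rho^2}g(\rho u)}{w}\,e^{-\theta\cdot u+|\theta|^2/2},\qquad \ell_B(v)=\frac{H_1g(-\theta)\,H_{1-\rho^2}f(\rho v)}{w}\,e^{\theta\cdot v+|\theta|^2/2}.$$

As in multiple importance sampling (Veach and Guibas, 1995), take

$$Q=\tfrac12\mu(du)\,\pi(dv\mid u)+\tfrac12\nu(dv)\,\pi(du\mid v),\qquad \ell=\frac{d\pi}{dQ}=\frac2{1/\ell_A+1/\ell_B}\le2\min\{\ell_A,\ell_B\}.$$

We need a shifted form of hypercontractivity. For $0\le f_1,g_1\le1$,

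$$\big(\mathbb E[f_1(U)g_1(V)]\big)^{1+\rho}\le e^{\frac{1+\rho}{2\rho}|\theta|^2}H_1f_1(\theta)\,H_1g_1(-\theta). \tag{15}$$

To see this, put $k=-\frac{1-\rho}{2\rho}\theta$ and translate the background by $(k,-k)$:

$$\mathbb E[f_1g_1]=e^{-\frac{|k|^2}{1-\rho}}\,\mathbb E\Big[f_1(U+k)e^{-\frac{k\cdot U}{1-\rho}}\cdot g_1(V-k)e^{\frac{k\cdot V}{1-\rho}}\Big].$$

Apply the forward inequality of Appendix A.1 with both exponents $1+\rho$. Completing the square bounds the norm of the first factor by $e^{(1+\rho)|k|^2/(2(1-\rho)^2)}H_1f_1(\theta)^{1/(1+\rho)}$, and likewise for the second. The three exponential constants multiply to $e^{|\theta|^2/(2\rho)}$, which proves (15).

Define

$$\Delta(\theta)=w^{-1-\rho}\,e^{\frac{1+\rho}{2\rho}|\theta|^2}H_1f(\theta)\,H_1g(-\theta).$$

The sets $E_A=\{\ell_A>x\}$ and $E_B=\{\ell_B>x\}$ satisfy $\mu(E_A),\nu(E_B)\le1/x$. Applying (15) to $f\mathbf 1_{E_A}$ and $g\mathbf 1_{E_B}$ gives

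$$\pi(\ell>2x)^{1+\rho}\le\pi(E_A\times E_B)^{1+\rho}\le\Delta(\theta)/x^2 .$$

Take $x=\sqrt{\Delta(\theta)}/\varepsilon$. By Lemma 5, resampling has error at most $2\varepsilon$ whenever

$$N\ge2\sqrt{\Delta(\theta)}/\varepsilon^2 . \tag{16}$$

Suppose $|\theta|\le\mathrm{poly}$. Since $\pi(dv\mid u)\propto g\cdot N(\rho u,(1-\rho^2)I)$, Lemma 8(a) with $\eta=\varepsilon/N$ produces the draws from $Q$. Lemma 8(b) gives $\ell_A$ and $\ell_B$ within factors $e^{\pm2\varepsilon}$, up to the common constant $f(0)g(0)/w$. These approximations change the output law by $O(\varepsilon)$. Stopping after $1/\varepsilon$ times the bound on the expected number of queries adds error $\varepsilon$. The total cost is $\mathrm{poly}\cdot N$.

For unopposed pairs, $\Delta(0)=m_1m_2/w^{1+\rho}\le\zeta^{-\rho}$. This proves the first claim of Theorem 2(i).

### D.4 A CONVEX TILT REMOVES FIRST-ORDER OPPOSITION

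The next lemma is an entropy form of the improved reverse hypercontractivity that Nakamura and Tsuji (2024) proved for even functions. We include a proof, based on the time-reversal idea of Courtade, Fathi and Mikulincer (2024). Let $\bar u,\bar v$ be the means of $\mu,\nu$, and put $\mathcal H=\mathrm{KL}(\mu\|\gamma)+\mathrm{KL}(\nu\|\gamma)$.

**Lemma 9.** *There is a coupling $\Gamma$ of $\mu$ and $\nu$ with*

$$(1-\rho^2)\,\mathrm{KL}(\Gamma\|p_0)\le\mathcal H-\rho\langle\bar u,\bar v\rangle .$$

*Proof.* We use the Föllmer representation (Lehec, 2013): $\mu$ is the law of $B_1+\int_0^1\alpha_t\,dt$, where $\mathbb E\int_0^1|\alpha_t|^2dt=2\,\mathrm{KL}(\mu\|\gamma)$ and $\mathbb E\alpha_t=\bar u$. Here the drift field is locally Lipschitz with linear growth, so $\alpha$ is adapted to $B$. Let $\alpha'$ be the corresponding process for $\nu$. Approximate both in $L^2$ by step processes $\alpha_k,\alpha'_k$ on $J$ equal intervals, each a function of the preceding grid increments.

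Write $k'=J+1-k$. Let $(\xi_k,\xi'_{k'})$, for $1\le k\le J$, be independent pairs with law $p_0$. Define

$$X_k=\xi_k+J^{-1/2}\alpha_k(\xi_1,\dots,\xi_{k-1}),\qquad Y_k=\xi'_k+J^{-1/2}\alpha'_k(\xi'_1,\dots,\xi'_{k-1}).$$

The map $(\xi,\xi')\mapsto(X,Y)$ is a composition of shears, so it preserves Lebesgue measure. The relative entropy of $(X,Y)$ with respect to $(\xi,\xi')$ is therefore

$$\sum_k\mathbb E\big[\mathcal E(X_k,Y_{k'})-\mathcal E(\xi_k,\xi'_{k'})\big],\qquad \mathcal E(u,v)=\frac{|u|^2+|v|^2-2\rho\langle u,v\rangle}{2(1-\rho^2)} .$$

Now $\alpha_k$ depends on the pairs before $k$, and $\alpha'_{k'}$ on the pairs after $k$. These two vectors and the $k$th pair are mutually independent. The sum thus equals

$$\frac1{2(1-\rho^2)J}\sum_k\Big(\mathbb E|\alpha_k|^2+\mathbb E|\alpha'_{k'}|^2-2\rho\langle\mathbb E\alpha_k,\mathbb E\alpha'_{k'}\rangle\Big)\longrightarrow\frac{\mathcal H-\rho\langle\bar u,\bar v\rangle}{1-\rho^2}.$$

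By data processing, it bounds the relative entropy of $J^{-1/2}(\sum_kX_k,\sum_kY_k)$ with respect to $p_0$. The marginals of this pair converge to $\mu$ and $\nu$. Take a weakly convergent subsequence and use lower semicontinuity of relative entropy. □

Write $\Delta(\theta)=w^{-1-\rho}e^{\Phi(\theta)}$, where

$$\Phi(\theta)=\frac{1-\rho}{2\rho}|\theta|^2+\log\mathbb E[f(U)e^{\theta\cdot U}]+\log\mathbb E[g(V)e^{-\theta\cdot V}].$$

This function is $\frac{1-\rho}\rho$-strongly convex, and its gradient costs two queries. By Lemma 3, its minimizer lies in a ball of polynomial radius on which the Hessian is polynomially bounded. Projected gradient descent therefore finds $\theta$ with $\Delta(\theta)\le2\min\Delta$ in poly queries.

At the minimizer, $\theta=-\frac\rho{1-\rho}(\bar u-\bar v)$. Put $S=-\mathbb E_\mu\log f-\mathbb E_\nu\log g\ge0$. Use the identity

$$\log\mathbb E[fe^{\theta\cdot U}]=\theta\cdot\bar u+\mathbb E_\mu\log f-\mathrm{KL}(\mu\|\gamma)$$

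and its counterpart for $g$. They give

$$-\min\Phi=\mathcal H+S+\frac{\rho}{2(1-\rho)}|\bar u-\bar v|^2 .$$

Jensen's inequality under the coupling of Lemma 9 gives $\log(1/w)\le\mathrm{KL}(\Gamma\|p_0)+S$. Since $-\langle\bar u,\bar v\rangle\le|\bar u-\bar v|^2/4$,

$$(1-\rho^2)\log(1/w)\le\mathcal H+S+\tfrac\rho4|\bar u-\bar v|^2\le-\min\Phi .$$

Hence $\min\Delta\le w^{-\rho(1+\rho)}$. Together with (16), this completes the proof of Theorem 2(i).

## E THE RANDOMIZED QUERY LOWER BOUND

We use the unique-disjointness theorem (Kalyanasundaram and Schnitger, 1992; Razborov, 1992). Two parties hold $S,S'\subseteq\{1,\dots,n\}$ with $|S\cap S'|\le1$. Any public-coin protocol that decides whether the sets meet, with error at most $1/3$, exchanges $\Omega(n)$ bits.

### E.1 NEARLY ORTHOGONAL CELLS

Put $x=\sqrt{1+\rho}$ and consider two choices of $y$.

- Case I: $y=\sqrt\rho$, so that $y^2/2=\rho/2$.
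- Case II: $y=x/(1+\sqrt{1-\rho})$ and $\rho\ge(\sqrt5-1)/2$, so that $y^2/2=\kappa_*$. The restriction on $\rho$ is equivalent to $y\le\rho x$. Also $x-\rho y=x\sqrt{1-\rho}$.

In both cases $0<x-y\le1$. Assume $\varepsilon<(x-y)/4$. Fix $0<\kappa<y^2/2$ and a small $\eta>0$, and set

$$L^2=(1-\eta)W,\qquad n=\lceil e^{\kappa L^2}\rceil .$$

In the first $\lceil W^2\rceil$ coordinates choose unit vectors $e_1,\dots,e_n$ with $|\langle e_i,e_j\rangle|\le3/\sqrt W$ for $i\ne j$. Random unit vectors have this property with positive probability, by a union bound. Write $u_i=\langle e_i,u\rangle$ and define the disjoint cells

$$A_i=\{u:\ u_i\ge xL,\ \ u_j\le yL\ \text{ for all }j\ne i\}.$$

**Lemma 10.** *The numbers $M_{ij}=\Pr(U\in A_i,V\in A_j)$ satisfy, uniformly in $i\ne j$,*

$$e^{-L^2-o(L^2)}\le M_{ii}\le e^{-L^2},\qquad M_{ij}\le e^{-(1+y^2)L^2+o(L^2)} .$$

*Proof.* The sum $U_i+V_i$ has variance $2(1+\rho)$ and is at least $2xL$ on $A_i\times A_i$. This gives the upper bound on $M_{ii}$. The event $U_i,V_i\in[xL,xL+1]$ has probability $e^{-L^2-O(L)}$. Given such values, every other $U_j$ and $V_j$ is Gaussian with mean $o(L)$ and variance at most one. One of them exceeds $yL$ with probability at most $2ne^{-y^2L^2/2+o(L^2)}=o(1)$. This gives the lower bound.

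For $i\ne j$ and constants $\lambda,\lambda'\ge0$, consider $\lambda(U_i+V_j)-\lambda'(V_i+U_j)$. It is at least $2(\lambda x-\lambda'y)L$ on $A_i\times A_j$, and its variance is $2(\lambda^2+\lambda'^2-2\rho\lambda\lambda')+o(1)$. When $\lambda x>\lambda'y$, it follows that

$$-\frac{\log M_{ij}}{L^2}\ge\frac{(\lambda x-\lambda'y)^2}{\lambda^2+\lambda'^2-2\rho\lambda\lambda'}-o(1).$$

In Case I take $(\lambda,\lambda')=(1,0)$. The ratio is $x^2=1+y^2$. In Case II take $(\lambda,\lambda')=(x-\rho y,\ \rho x-y)$. The ratio is $y^2+(x-\rho y)^2/(1-\rho^2)=y^2+1$. □

### E.2 A SAMPLE REVEALS THE INTERSECTION

Given $S,S'$, draw independent standard Gaussians $G_i,G_i'$. Set $f=\sum_i\xi_i\mathbf 1_{A_i}$ and $g=\sum_i\xi'_i\mathbf 1_{A_i}$, where

$$\xi_i=\tfrac12\mathbf 1\{i\in S\}+n^{-2}+n^{-3}G_i,\qquad \xi'_i=\tfrac12\mathbf 1\{i\in S'\}+n^{-2}+n^{-3}G'_i .$$

With probability $1-o(1)$, all $|G_i|$ and $|G_i'|$ are at most $n$. The coefficients then lie in $[\frac12,1]$ on the chosen sets and in $[0,2n^{-2}]$ elsewhere.

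On this event, suppose $S\cap S'=\{i_*\}$, and split $w=\sum_{i,j}\xi_i\xi'_jM_{ij}$ into three parts.

- The term $(i_*,i_*)$ is at least $e^{-L^2-o(L^2)}$.
- The other diagonal terms total at most $2n^{-1}e^{-L^2}$.
- The off-diagonal terms total at most $e^{-(1+y^2-2\kappa)L^2+o(L^2)}$.

Thus $w\ge\zeta$ for small $\zeta$, and $\pi(A_{i_*}\times A_{i_*})=1-o(1)$. In Case I we also have $m_1m_2\le n^2e^{-x^2L^2}=o(w)$, so the pair is unopposed.

With probability $1-o(1)$, the output noise changes every $u_j$ by at most $2\varepsilon L<(x-y)L/2$. The index maximizing $u_j$ in the output of an $\varepsilon$-sampler therefore equals $i_*$ with probability at least $1-\varepsilon-o(1)\ge3/4-o(1)$.

### E.3 SIMULATING EXACT QUERIES WITH FEW BITS

A query to the first source is determined by $H_sf(z)$ and $\nabla H_sf(z)$. These are $O(W^2)$ linear forms in $\xi$ with publicly known coefficients. Process them one at a time, and orthogonalize each against all earlier forms in $\xi$. A form in their span needs no communication.

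Otherwise it suffices to reveal $\langle a,\xi\rangle$ for a unit vector $a$ orthogonal to the earlier forms. Given the entire past, this value has law

$$N\big(\langle a,\mathbb E\xi\rangle,\ n^{-6}\big),$$

because the unobserved orthogonal component of $(G_i)$ is still standard Gaussian. The holder of $S$ sends the mean, rounded to a multiple of $n^{-5}$. This takes $O(\log n)$ bits. Both parties add the same public Gaussian noise of variance $n^{-6}$. The second source is treated in the same way. A similar use of small noise to discretize linear measurements appears in Do Ba et al. (2010).

Each rounding changes the conditional law by at most $n^{-2}$ in total variation. There are at most $2n$ linearly independent forms, so the whole transcript changes by at most $2/n$.

The parties can therefore run a sampler with query budget $\mathcal Q$ on public coins, stopping it if it exceeds its budget or receives an undefined answer. They decode an index as above and exchange two bits to check whether it lies in both sets. The protocol never errs on disjoint sets. On intersecting sets it succeeds with probability at least $3/4-o(1)$. Consequently

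$$\mathcal Q\cdot W^2\log n=\Omega(n),\qquad\text{so}\qquad \mathcal Q\ge\zeta^{-(1-\eta)\kappa+o(1)} .$$

Let $\eta\downarrow0$ and $\kappa\uparrow y^2/2$. Case I gives the exponent $\rho/2$ for unopposed pairs, and Case II gives $\kappa_*$ for all pairs. This proves Theorem 2(ii).

Finally, the identity $y^2+1=x^2+(\rho x-y)^2/(1-\rho^2)$ in Case II shows that $\kappa_*>\rho/2$ whenever $\rho>(\sqrt5-1)/2$.
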